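# Inexact Over-relaxed ADMM with Error Feedback: Doubly Logarithmic Error Accumulation and a Matching Lower Bound for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the subproblems of a convex splitting method must be solved when accuracy is measured by objective value. After $T$ iterations of over-relaxed ADMM, a tolerance $\delta$ can cause an error of order $T\delta$. We show that error feedback reduces this term to $O(\delta\log\log T)$ and preserves the $O(1/T)$ ergodic rate, for convex problems with a saddle point and every relaxation parameter in $(0,2)$. The feedback solves on average $O(1)$ extra subproblems per iteration, with smaller penalties but the same tolerance. We also prove that the double logarithm is necessary. Suppose one of the two functions is Lipschitz or smooth, and let $M$ be the optimal order of the number of exact subproblems needed for accuracy $\varepsilon$. When $M$ and $\varepsilon/\delta$ exceed absolute constants, the optimal number of $\delta$-suboptimal subproblems, over all deterministic methods in unrestricted dimension, is $M^{1+2^{-\Theta(\varepsilon/\delta)}}$ up to constant factors. Hence the largest tolerance that preserves the optimal complexity has order $\varepsilon/\log\log M$.

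**Keywords:** Over-relaxed ADMM; Inexact Solution; Dissipativity Theory; Oracle Complexity

## 1. Introduction

The alternating direction method of multipliers (ADMM) reduces a large convex problem to a sequence of simpler subproblems, and it is a standard tool in machine learning (Gabay and Mercier, 1976; Boyd et al., 2011). It applies to

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t. } Ax+Bz=c. \tag{1}$$

When $A$ and $B$ have full column rank, we can take $Ax$ and $c-Bz$ as the variables and extend the two functions by $+\infty$. This leaves the subproblems and their suboptimality unchanged. We therefore work with

$$\min_{x\in\mathbb R^p}\ F(x)\overset{\rm def}{=}f(x)+g(x). \tag{2}$$

A subproblem is specified by a function $h\in\{f,g\}$, a center $v$ and a penalty $\sigma>0$. Its $\delta$-suboptimal solutions form the set

$$\mathrm{Prox}^{\delta}_{h,\sigma}(v)\overset{\rm def}{=}\Big\{y:\ h(y)+\tfrac\sigma2\|y-v\|^2\le\min_x\big\{h(x)+\tfrac\sigma2\|x-v\|^2\big\}+\delta\Big\}. \tag{3}$$

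A *call* returns an arbitrary element of this set. Inexact over-relaxed ADMM with penalty $\rho$ and relaxation parameter $\alpha$ performs the updates

$$z_t\in\mathrm{Prox}^{\delta_t}_{g,\rho}(\xi_t),\qquad x_t\in\mathrm{Prox}^{\delta_t}_{f,\rho}(2z_t-\xi_t),\qquad \xi_{t+1}=\xi_t+\alpha(x_t-z_t), \tag{4}$$

where $z_t-\xi_t$ is the scaled multiplier (Eckstein and Bertsekas, 1992).

Criterion (3) is the guarantee that a generic inner solver provides. Zhou and Pan (2024) analyze (4) under this criterion by dissipativity theory. For smooth convex $f$, they bound the error of the averaged iterates by

$$O\Big(\frac1T+\frac1T\Big(\sum_{t\le T}\sqrt{\delta_t}\Big)^2\Big). \tag{5}$$

For a constant tolerance the second term is $T\delta$, so each subproblem must be solved $T$ times more accurately than the problem itself. This term is attained by (4); see Remark 5. It is then natural to ask whether every fast splitting method has to amplify its subproblem errors in this way.

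We show that some amplification is unavoidable for deterministic methods, but that it is only doubly logarithmic. For nonincreasing tolerances, error feedback replaces (5) by

$$O\Big(\frac1T+\frac1T\sum_{t\le T}\delta_t\,(1+\log_2\log_2 2t)\Big). \tag{6}$$

Conversely, a deterministic method that uses the optimal number of calls must lose a factor of this order.

### 1.1. Related Work

The classical theory of inexact ADMM assumes that the distances to the exact subproblem solutions are summable (Eckstein and Bertsekas, 1992). Under (3), this is ensured by $\sum_t\sqrt{\delta_t}<\infty$. Convergence rates under conditions of this type appear in Liang et al. (2016), Rasch and Chambolle (2020) and Lu and Yang (2023). The analysis of Zhou and Pan (2024) builds on the control-theoretic approach of Nishihara et al. (2015) and Hu and Lessard (2017). For the accelerated proximal gradient method, the bound of Schmidt et al. (2011) has an error term of order $T^2\delta$.

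The better bounds that we know of ask more of the inner solver, in one of two ways.

- The solver certifies an approximate subgradient or a duality gap (Solodov and Svaiter, 1999; Villa et al., 2013; Lan and Zhou, 2016; Alves et al., 2020). A $\delta$-suboptimal point need not come with a gap of order $\delta$.
- The solver occasionally works to much higher accuracy, so that multilevel Monte Carlo can remove its bias (Asi et al., 2021; Carmon et al., 2022).

We use neither. To our knowledge, all earlier bounds that attain the optimal rates under (3) alone amplify $\delta$ by a power of the number of iterations.

On the negative side, Devolder et al. (2014) prove that accelerated methods must accumulate the errors of their inexact gradient oracle linearly. Our results show that the oracle (3), with a free choice of penalty, behaves very differently. Lower bounds for exact proximal oracles are due to Woodworth and Srebro (2016).

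We borrow several ideas. Lemma 2 refines the observation of Devolder et al. (2014) that a non-accelerated dual gradient method does not accumulate augmented Lagrangian errors. Error feedback is familiar from gradient compression (Seide et al., 2014). Our hard instance uses a chain split between two functions (Woodworth and Srebro, 2016), a simplex whose vertices are revealed one at a time (Jaggi, 2013), and a resisting oracle (Nemirovski and Yudin, 1983). The new ingredient in both bounds is a doubly exponential hierarchy of penalties.

### 1.2. Organization and Contributions of This Paper

Section 2 fixes notation, Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bound. The proofs are in the Appendix. Our contributions are as follows.

- We add error feedback to over-relaxed ADMM and prove (6) for closed convex $f,g$ with a saddle point, $\alpha\in(0,2)$ and nonincreasing tolerances (Theorem 4). The method makes $O(T)$ calls in $T$ iterations.
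- For Lipschitz or smooth $f$, and for $\varepsilon/\delta$ above an absolute constant, we reach accuracy $\varepsilon$ with $O(M^{1+2^{-\varepsilon/(720\delta)}})$ calls (Theorem 6). Here $M\ge12$ is the order of the complexity with exact subproblems. For smooth and strongly convex $f$, the bound holds with $M$ the square root of the condition number and the usual logarithmic factor.
- In each of these classes, with unrestricted dimension, every deterministic method needs $\Omega(M^{1+2^{-10\varepsilon/\delta}})$ calls (Theorem 8). This holds for arbitrary adaptive penalties, and even when only the $g$-subproblems are inexact.

## 2. Preliminaries and Notation

All norms are Euclidean unless marked otherwise, and $(s)_+=\max\{s,0\}$. We write $\mathrm{prox}_{h,\sigma}(v)$ for the exact minimizer in (3). For closed proper convex $h$, this map is firmly nonexpansive, so $2\,\mathrm{prox}_{h,\sigma}-\mathrm{Id}$ is nonexpansive.

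**Assumption 1** *The functions $f$ and $g$ are closed, proper and convex. There are $x_\star,\lambda_\star$ with $\lambda_\star\in\partial f(x_\star)$ and $-\lambda_\star\in\partial g(x_\star)$.*

Let $F_\star=F(x_\star)$. As in Zhou and Pan (2024), we use the gap

$$\mathrm{Gap}(x,z)\overset{\rm def}{=}f(x)+g(z)-F_\star-\langle\lambda_\star,x-z\rangle\ \ge\ f(x)-f(x_\star)-\langle\lambda_\star,x-x_\star\rangle\ \ge 0. \tag{7}$$

The middle expression is at least $\|\nabla f(x)-\lambda_\star\|^2/(2L)$ if $f$ is $L$-smooth. It is at least $\frac m2\|x-x_\star\|^2$ if $f$ is $m$-strongly convex.

**Lemma 1** *Let $h$ be closed, proper and convex, and let $y\in\mathrm{Prox}^\delta_{h,\sigma}(v)$. Then $\|y-\mathrm{prox}_{h,\sigma}(v)\|\le\sqrt{2\delta/\sigma}$. Moreover, for all $x$ and all $\theta\in(0,1]$,*

$$h(y)-h(x)-\sigma\langle v-y,y-x\rangle\le\frac\delta\theta+\frac{\theta\sigma}2\|x-y\|^2. \tag{8}$$

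## 3. Dissipativity for ADMM with Error Feedback and Generally Convex Objectives

Inequality (8) is a subgradient inequality with a quadratic defect. If it is summed over $T$ iterations, the defects stay bounded only when $\theta$ has order $1/T$. This is the source of the term $T\delta$. In this section we remove the defect at a much lower price.

### 3.1. ADMM with Error Feedback as a Dynamical System

For a fixed anchor $\bar x$, define the concave function

$$\psi_\sigma(u)\overset{\rm def}{=}\min_x\Big\{h(x)+\langle u,\bar x-x\rangle+\frac\sigma2\|x-\bar x\|^2\Big\}.$$

A lower bound on $\psi_\sigma(u)$ is a subgradient inequality for the slope $u$ with a defect of curvature $\sigma$.

The procedure $\mathrm{Refine}_h(\bar x,u,\sigma,Q,\delta)$ sets $\tau=2\sigma/Q$ and $d_0=0$. For $j=1,\dots,Q$ it computes

$$y_j\in\mathrm{Prox}^\delta_{h,\tau}\Big(\bar x+\frac{u+d_{j-1}}\tau\Big),\qquad d_j=\frac Q{Q+1}\big(d_{j-1}-\tau(y_j-\bar x)\big). \tag{9}$$

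It returns $d=\frac1Q\sum_{j=0}^{Q-1}d_j$.

**Lemma 2** *For closed proper convex $h$, the output of $\mathrm{Refine}_h(\bar x,u,\sigma,Q,\delta)$ satisfies*

$$\psi_{2\sigma/Q}(u+d)\ \ge\ \psi_\sigma(u)+\frac{\|d\|^2}{4\sigma}-\delta .$$

Thus $Q$ calls divide the curvature by $Q/2$ and lose a single $\delta$, however large $Q$ is. The gain $\|d\|^2/(4\sigma)$ will pay for feeding the correction back into ADMM.

A block of $n$ iterations can afford a number of extra calls that is a power of $n$. Refining the block then lowers the curvature by a power of $n$, which permits a polynomially longer block at the next level. Accordingly, fix an integer $\nu\ge1$ and set, for $i\ge1$,

$$\ell_1=0,\quad \ell_{i+1}=\lfloor5\ell_i/4\rfloor+\nu,\quad n_i=2^{\ell_i},\quad \eta=\frac{2-\alpha}{300},\quad \sigma_i=\frac{\eta\rho}{n_i^3},\quad Q_i=\frac{2\sigma_i}{\sigma_{i+1}}. \tag{10}$$

The *blocks of level $i$* are the sets $\{(j-1)n_i+1,\dots,jn_i\}$ for $j\ge1$. Any two blocks are nested or disjoint. Let $k(s)=\#\{i:n_i<s\}$. Since $\ell_2=\nu$ and $\ell_{i+1}\ge5\ell_i/4$, we have

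$$\ell_{i+1}\ge\nu(5/4)^{i-1},\qquad k(s)\le2+\log_{5/4}\log_2s\quad(s\ge2). \tag{11}$$

---

**Algorithm 1** Inexact Over-relaxed ADMM with Error Feedback

**Input:** $\rho>0$, $\alpha\in(0,2)$, integer $\nu\ge1$, initial point $\xi_1$

**for** $t=1,\dots,T$ **do**

- Set $z_t=\mathrm{Solve}_g(t,\xi_t)$ and $x_t=\mathrm{Solve}_f(t,2z_t-\xi_t)$.
- Set $\xi_{t+1}=\xi_t+\alpha(x_t-z_t)$.

**Output:** $\bar x_T=\frac1T\sum_tx_t$ and $\bar z_T=\frac1T\sum_tz_t$

**Procedure** $\mathrm{Solve}_h(t,v_t)$, with separate memory for $h=f$ and $h=g$:

1. For each block $I$ that ends at $t-1$, in increasing order of its level $i$, set
$$\bar w_I=\frac1{n_i}\sum_{s\in I}w_s,\qquad \bar u_I=\frac1{n_i}\Big(\sum_{s\in I}u_s+\sum_{\text{blocks }J\subsetneq I}|J|\,d_J\Big),$$
$$d_I=\mathrm{Refine}_h(\bar w_I,\bar u_I,\sigma_i,Q_i,\delta_t).$$
2. Set $e_t=\sum|I|\,d_I$, summed over these blocks. In particular, $e_1=0$.
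3. Compute $w_t\in\mathrm{Prox}^{\delta_t}_{h,\rho}(v_t-e_t/\rho)$, store $u_t=\rho(v_t-w_t)-e_t$, and return $w_t$.

---

If every $e_t$ is set to zero, Algorithm 1 reduces to (4). The linear part of the dynamical system is unchanged. Only the two proximal maps are replaced by systems with memory.

### 3.2. Convergence Analysis via Dissipativity Theory

An exact proximal map satisfies $h(w_t)-h(x)\le\rho\langle v_t-w_t,w_t-x\rangle$. The next lemma shows that $\mathrm{Solve}_h$ nearly satisfies the sum of these inequalities, whatever its inputs are.

**Lemma 3** *Let $h$ be closed, proper and convex, let $(\delta_t)$ be nonincreasing, and put $S=2\eta\rho$. For all inputs $(v_t)$, all $T\ge1$ and all $x\in\operatorname{dom}h$,*

$$\begin{aligned}\sum_{t\le T}\big[h(w_t)-h(x)-\rho\langle v_t-w_t,w_t-x\rangle\big]\le{}& S\|x-w_T\|^2+3S\sum_{t<T}\|w_{t+1}-w_t\|^2\\&-\frac1{8S}\sum_{t\le T}\|e_t\|^2+\sum_{t\le T}\Big(\frac1\eta+2k(2t)\Big)\delta_t .\end{aligned} \tag{12}$$

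For $\alpha<2$, the energy stored and dissipated by ADMM absorbs the first two terms on the right. This leads to our first main result.

**Theorem 4** *Suppose that Assumption 1 holds, $\alpha\in(0,2)$, and $(\delta_t)$ is nonincreasing. Let $\xi_\star=x_\star-\lambda_\star/\rho$. The first $T$ iterations of Algorithm 1 make at most $26\cdot8^\nu T$ calls. For every $G\ge0$,*

$$\mathrm{Gap}(\bar x_T,\bar z_T)+G\|\bar x_T-\bar z_T\|\le\frac{\rho\|\xi_1-\xi_\star\|^2+2G^2/\rho}{\alpha T}+\frac1T\sum_{t\le T}\Big(\frac{600}{2-\alpha}+7+4k(2t)\Big)\delta_t. \tag{13}$$

With $\nu=1$, (11) and (13) give (6) for all $T$ simultaneously. For $G\ge\|\lambda_\star\|$, the left side of (13) also bounds $|f(\bar x_T)+g(\bar z_T)-F_\star|$.

Consider tolerances $\delta_t=t^{-c}$. The bound (5) requires $c>1$ for convergence and $c>2$ for the rate $O(1/T)$. Theorem 4 requires only $c>0$ and $c>1$, respectively.

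**Remark 5** *Without feedback, the term $T\delta$ is attained. On $\mathbb R$, take $f=0$, $g=s|\cdot|$, $\xi_1=0$ and $\delta=2s^2/\rho$. In (4), the answers $z_t=\xi_t+s/\rho$ and $x_t=2z_t-\xi_t$ are admissible. They give $\xi_{t+1}=\xi_t+\alpha s/\rho$, and hence $\mathrm{Gap}(\bar x_T,\bar z_T)\ge\alpha T\delta/4$.*

## 4. Complexity with Lipschitz, Smooth and Strongly Convex Objectives

We now fix a tolerance $\delta>0$ and a target accuracy $\varepsilon>0$, and count calls.

**Assumption 2** *Assumption 1 holds, and a point $x_0$ with $\|x_0-x_\star\|\le R$ is given. In addition, one of the following holds, with $M\ge12$.*

- *(a) $f$ is $G$-Lipschitz on $\mathbb R^p$. We set $M=GR/\varepsilon$.*
- *(b) $f$ is $L$-smooth, and a vector $\lambda_0$ with $\|\lambda_0-\lambda_\star\|\le LR$ is given, for instance $\nabla f(x_0)$. We set $M=\sqrt{LR^2/\varepsilon}$.*
- *(c) $f$ and $\lambda_0$ are as in (b), $f$ is $m$-strongly convex, and $\varepsilon\le mR^2$. We set $M=\sqrt{L/m}$.*

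A *deterministic method* knows these constants, together with $\varepsilon$ and $\delta$. It chooses the function, center and penalty of each call, and finally an output $z$, as arbitrary functions of the earlier answers.

For each class, let $N(\varepsilon,\delta)$ be the least number of calls with which such a method can guarantee $F(z)-F_\star\le\varepsilon$. The guarantee must hold in every dimension, for every instance, and for all $\delta$-suboptimal answers.

**Theorem 6** *There is an absolute constant $C$ such that, if $\varepsilon\ge30000\,\delta$, then in cases (a) and (b) of Assumption 2,*

$$N(\varepsilon,\delta)\le C\,M^{1+2^{-\varepsilon/(720\delta)}}.$$

*In case (c), the same bound holds with the additional factor $1+\log_2(mR^2/\varepsilon)$.*

The method is Algorithm 1, restarted in cases (b) and (c). It accesses both $f$ and $g$ only through inexact calls. Increasing $\nu$ spends more calls in order to use fewer levels.

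## 5. Lower Bound for Deterministic Splitting Methods

We construct a problem on which a call needs to be noticeably inexact only when its penalty lies in a certain window. In a direct sum of such problems with non-overlapping windows, the optimization errors add up, while the required tolerance stays bounded.

Fix integers $P\ge1$ and $Q\ge0$ and numbers $a,H>0$. Put $\phi=H/a$ and $\beta=H/a^2$. The variables are $s_j,q_j\in\mathbb R$ and $y_j\in\mathbb R^Q$, ordered as $s_1,y_1,q_1,\dots,s_P,y_P,q_P$. Write $\mu_j=q_j+Q^{-1/2}\mathbf 1^\top y_j$, and define the *chain*

$$f^\circ=\phi\Big[(a-s_1)_++\sum_{j<P}(q_j-s_{j+1})_++Q^{-1/2}\sum_{j\le P}\|y_j\|_1\Big], \tag{14}$$

$$g^\circ=\sum_{j\le P}\Big[\phi\,(s_j-\mu_j)_++\mathbb I\{q_j\ge0,\ y_j\ge0,\ \mu_j\le a\}\Big]. \tag{15}$$

Here $\mathbb I$ is the $\{0,\infty\}$-indicator, and the terms with $y_j$ are omitted if $Q=0$. The coordinates of $y_j$ are decoys. They can replace $q_j$ in $g^\circ$, but $f^\circ$ cancels the benefit.

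**Lemma 7** *The chain has the following properties.*

1. *Both functions are nonnegative, and they vanish at a common point of squared norm $2Pa^2$. The function $f^\circ$ is $\phi\sqrt{3P}$-Lipschitz.*
2. *We have $f^\circ+g^\circ\ge H$ whenever $q_P=0$.*
3. *Let $v$ be supported on the first $l\ge0$ coordinates, and let $\sigma>0$. Then $\mathrm{prox}_{f^\circ,\sigma}(v)$ and some point of $\mathrm{Prox}^{\delta'}_{g^\circ,\sigma}(v)$ are supported on the first $l+1$ coordinates, where*
$$\delta'=H\min\{1,\ \sigma Q/\beta,\ \beta/\sigma\}.$$

The window of the chain is therefore $[\beta/Q,\beta]$. Chains with $Q,Q^2,Q^4,\dots$ decoys can be given comparable lengths and adjacent windows. This yields our second main result.

**Theorem 8** *In each case of Assumption 2, and for every $\delta>0$,*

$$N(\varepsilon,\delta)>\frac14\Big(\frac M{12}\Big)^{1+2^{-10\varepsilon/\delta}}.$$

*The bound remains true if all $f$-subproblems are solved exactly and, in cases (b) and (c), a call may instead request an exact gradient of $f$.*

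In particular, Theorem 8 covers inexact accelerated proximal gradient methods. Rearranging Theorems 6 and 8 identifies the critical tolerance.

**Corollary 9** *Consider case (a) or (b) with $M>12$. If $\varepsilon/\delta\ge\max\{30000,\ 720\log_2\log_2M\}$, then $N(\varepsilon,\delta)\le2CM$. Conversely, if $N(\varepsilon,\delta)\le WM$ for some $W\ge1$, then*

$$\frac\varepsilon\delta\ge\frac1{10}\log_2\frac{\log_2(M/12)}{\log_2(48W)}.$$

Thus the tolerance must be $O(\varepsilon/\log\log M)$ even if the number of calls may exceed $M$ by a polylogarithmic factor.

**Remark 10** *Small penalties are also necessary. Suppose that all penalties are at least $\sigma_0$. On $\mathbb R$, take $x_0=0$, $f=0$ and $g=s|\cdot\mp R|$ with $s=\sqrt{2\sigma_0\delta}$. Returning the center is always an admissible answer. One of the two signs then gives an error of at least $R\sqrt{2\sigma_0\delta}$, regardless of the number of calls.*

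## 6. Conclusion

We have determined, up to a constant factor, how accurately subproblems must be solved in objective value for a deterministic splitting method to keep its optimal complexity on Lipschitz or smooth convex problems. The tolerance must be smaller than the target accuracy by a doubly logarithmic factor, and over-relaxed ADMM with error feedback needs no more than this.

Our bounds count subproblems. They do not count the work of the inner solver, which may depend on the penalty. The constants are large and have not been optimized, and the lower bound is proved only for deterministic methods.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The first claim follows from $\sigma$-strong convexity of the subproblem. For the second, compare $y$ with $y+\theta(x-y)$ in (3) and use convexity of $h$:

$$\theta\big(h(y)-h(x)\big)\le\theta\sigma\langle y-v,x-y\rangle+\frac{\theta^2\sigma}2\|x-y\|^2+\delta.$$

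Dividing by $\theta$ gives (8). ∎

### A.2. Proof of Lemma 2

Translate so that $\bar x=0$, and let $\omega(\zeta)=\|\zeta\|^2/(4\sigma)$. By (3) and (9),

$$h(y_j)-\langle u+d_{j-1},y_j\rangle+\frac\tau2\|y_j\|^2\le\psi_\tau(u+d_{j-1})+\delta. \tag{16}$$

The vector $d_j$ minimizes $\langle\zeta,y_j\rangle+\omega(\zeta)+\|\zeta-d_{j-1}\|^2/(2\tau)$ over $\zeta$. By strong convexity, for every $\zeta$,

$$\langle d_j-\zeta,y_j\rangle+\omega(d_j)-\omega(\zeta)\le\frac{\|\zeta-d_{j-1}\|^2-\|\zeta-d_j\|^2-\|d_j-d_{j-1}\|^2}{2\tau}.$$

Add this inequality, (16), and $\langle d_{j-1}-d_j,y_j\rangle\le\frac\tau2\|y_j\|^2+\frac1{2\tau}\|d_j-d_{j-1}\|^2$. The result is

$$h(y_j)-\langle u+\zeta,y_j\rangle+\omega(d_j)-\omega(\zeta)\le\psi_\tau(u+d_{j-1})+\delta+\frac{\|\zeta-d_{j-1}\|^2-\|\zeta-d_j\|^2}{2\tau}.$$

Average over $j=1,\dots,Q$, and let $\bar y$ be the mean of the $y_j$. Since $d_0=0$, we have $\sum_{j=1}^Q\omega(d_j)\ge\sum_{j=0}^{Q-1}\omega(d_j)\ge Q\,\omega(d)$. Convexity of $h$, concavity of $\psi_\tau$ and $\tau Q=2\sigma$ now give

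$$h(\bar y)-\langle u+\zeta,\bar y\rangle-\frac{\|\zeta\|^2}{2\sigma}+\omega(d)\le\psi_\tau(u+d)+\delta.$$

For $\zeta=-\sigma\bar y$, the first three terms equal $h(\bar y)-\langle u,\bar y\rangle+\frac\sigma2\|\bar y\|^2$, which is at least $\psi_\sigma(u)$. ∎

### A.3. Proof of Lemma 3

The $n_i$ are distinct powers of two, so

$$\sum_i\sigma_in_i\le\sum_i\sigma_in_i^2\le2\eta\rho=S. \tag{17}$$

Write $D=\sum_{t<T}\|w_{t+1}-w_t\|^2$. A block $I$ is refined at iteration $t(I)=1+\max I$. Hence the blocks refined by iteration $T$ are those contained in $\{1,\dots,T-1\}$. For each $t$, and for each refined block $I$ of level $i$, define

$$\Phi_t(x)=h(w_t)-h(x)-\langle u_t,w_t-x\rangle-\delta_t/\eta,$$

$$\Psi_I(x)=n_i\langle d_I,\bar w_I-x\rangle+\frac{\sigma_i}2V_I+n_i\delta_{t(I)}-\frac{n_i\|d_I\|^2}{4\sigma_i},\qquad V_I=\sum_{t\in I}\|w_t-\bar w_I\|^2.$$

Lemma 1 with $\theta=\eta$ gives, for all $x\in\operatorname{dom}h$,

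$$\Phi_t(x)\le\frac{\sigma_1}2\|x-w_t\|^2. \tag{18}$$

**Step 1: one block.** We claim that for every refined block $I$ of level $i$ and all $x\in\operatorname{dom}h$,

$$\sum_{t\in I}\Phi_t(x)-\sum_{J\subseteq I}\Psi_J(x)\le\frac{\sigma_{i+1}}2\sum_{t\in I}\|x-w_t\|^2, \tag{19}$$

where $J$ ranges over blocks. We argue by induction on $i$. If $i=1$, use (18). If $i>1$, sum (19) over the blocks of level $i-1$ in $I$. In both cases,

$$\sum_{t\in I}\Phi_t(x)-\sum_{J\subsetneq I}\Psi_J(x)\le\frac{\sigma_i}2\sum_{t\in I}\|x-w_t\|^2=\frac{n_i\sigma_i}2\|x-\bar w_I\|^2+\frac{\sigma_i}2V_I.$$

By the definition of $\bar u_I$, the left side equals $n_i[c_I-h(x)-\langle\bar u_I,\bar w_I-x\rangle]$ for a number $c_I$ that does not depend on $x$. With anchor $\bar w_I$, the inequality therefore says that $c_I-\sigma_iV_I/(2n_i)\le\psi_{\sigma_i}(\bar u_I)$. Since $2\sigma_i/Q_i=\sigma_{i+1}$, Lemma 2 yields

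$$c_I-\frac{\sigma_iV_I}{2n_i}+\frac{\|d_I\|^2}{4\sigma_i}-\delta_{t(I)}\le h(x)+\langle\bar u_I+d_I,\bar w_I-x\rangle+\frac{\sigma_{i+1}}2\|x-\bar w_I\|^2.$$

Multiply by $n_i$ and use $n_i\|x-\bar w_I\|^2\le\sum_{t\in I}\|x-w_t\|^2$. This proves (19).

**Step 2: all blocks.** Let $I_i$ be the block of level $i$ that contains $T$. The maximal refined blocks partition $\{1,\dots,T-1\}$, and those of level $i$ lie in $I_{i+1}$. Sum (19) over them and add (18) for $t=T$:

$$\sum_{t\le T}\Phi_t(x)-\sum_{I\text{ refined}}\Psi_I(x)\le\sum_{i\ge1}\frac{\sigma_i}2\sum_{t\in I_i,\ t\le T}\|x-w_t\|^2\le S\|x-w_T\|^2+SD. \tag{20}$$

The last step uses (17) and the bound $\|x-w_t\|^2\le2\|x-w_T\|^2+2n_iD$ for $t\in I_i$, $t\le T$.

**Step 3: the feedback.** For a refined block $I$ of level $i$, we have

$$\langle d_I,\bar w_I-w_{t(I)}\rangle\le\frac{\|d_I\|^2}{8\sigma_i}+2\sigma_i\|\bar w_I-w_{t(I)}\|^2,$$

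$$V_I+n_i\|\bar w_I-w_{t(I)}\|^2=\sum_{t\in I}\|w_t-w_{t(I)}\|^2\le n_i^2\sum_{t\in I}\|w_{t+1}-w_t\|^2.$$

Consequently,

$$\Psi_I(x)\le\langle n_id_I,w_{t(I)}-x\rangle+2\sigma_in_i^2\sum_{t\in I}\|w_{t+1}-w_t\|^2-\frac{n_i\|d_I\|^2}{8\sigma_i}+n_i\delta_{t(I)}.$$

We sum each of the four terms over the refined blocks.

- The first terms sum to $\sum_t\langle e_t,w_t-x\rangle$.
- The second terms sum to at most $2SD$, by (17).
- At most one block of each level has $t(I)=t$. By Cauchy–Schwarz and (17), $\|e_t\|^2\le S\sum_{I:t(I)=t}n_i\|d_I\|^2/\sigma_i$. So the third terms sum to at most $-\sum_t\|e_t\|^2/(8S)$.
- At least half of the indices $t\in I$ satisfy $2t>n_i$, and $\delta_{t(I)}\le\delta_t$ for each of them. So the fourth terms sum to at most $2\sum_tk(2t)\delta_t$.

Substituting in (20) and using $u_t+e_t=\rho(v_t-w_t)$ gives (12). ∎

### A.4. Proof of Theorem 4

**Number of calls.** By (10) and $\ell_i\ge i-1$,

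$$Q_i/n_i=2\cdot2^{3\ell_{i+1}-4\ell_i}\le2\cdot8^\nu\,2^{-(i-1)/4}.$$

Each function is therefore called at most $T(1+\sum_iQ_i/n_i)\le T(1+12.6\cdot8^\nu)\le13\cdot8^\nu T$ times.

**Dissipation.** Let $r_t=x_t-z_t$. Choose $\lambda$ with $\|\lambda-\lambda_\star\|\le G$ and $\langle\lambda_\star-\lambda,\bar x_T-\bar z_T\rangle=G\|\bar x_T-\bar z_T\|$. Put $\xi^\circ=x_\star-\lambda/\rho$, and define the storage function $V(\xi)=\frac\rho{2\alpha}\|\xi-\xi^\circ\|^2$. Since $\xi_{t+1}=\xi_t+\alpha r_t$,

$$\begin{aligned}&\rho\langle\xi_t-z_t,z_t-x_\star\rangle+\rho\langle2z_t-\xi_t-x_t,x_t-x_\star\rangle-\langle\lambda,r_t\rangle\\&\qquad=-\rho\langle r_t,\xi_t-\xi^\circ\rangle-\rho\|r_t\|^2=V(\xi_t)-V(\xi_{t+1})-\frac{(2-\alpha)\rho}2\|r_t\|^2.\end{aligned} \tag{21}$$

**Defects.** We will apply (12) to $g$ and to $f$ at $x=x_\star$. Denote their feedback terms by $e_t^g$ and $e_t^f$, and set

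$$E_t=\frac{\|e_t^g\|^2+\|e_t^f\|^2}{\rho^2}+\frac{\delta_t}\rho.$$

The maps $Z=\mathrm{prox}_{g,\rho}$ and $X=\mathrm{prox}_{f,\rho}\circ(2Z-\mathrm{Id})$ are nonexpansive, and both send $\xi_\star$ to $x_\star$. Let $a_t=\|z_t-Z(\xi_t)\|$ and $b_t=\|x_t-X(\xi_t)\|$. Lemma 1 gives

$$a_t\le\|e^g_t\|/\rho+\sqrt{2\delta_t/\rho},\qquad b_t\le2a_t+\|e_t^f\|/\rho+\sqrt{2\delta_t/\rho}.$$

By Cauchy–Schwarz, $a_t^2\le3E_t$ and $b_t^2\le23E_t$. Moreover,

$$\|z_{t+1}-z_t\|^2\le3\big(\alpha^2\|r_t\|^2+a_t^2+a_{t+1}^2\big),\qquad\|x_\star-z_T\|^2\le2\|\xi_T-\xi_\star\|^2+2a_T^2,$$

and the same bounds hold for $(x_t)$ with $b_t$ in place of $a_t$. Finally,

$$\|\xi_T-\xi_\star\|^2\le3\big(\alpha^2\|r_T\|^2+\|\xi_{T+1}-\xi^\circ\|^2+G^2/\rho^2\big).$$

Hence the first two terms on the right of (12), summed over both functions, are at most

$$18S\alpha^2\sum_{t\le T}\|r_t\|^2+12S\|\xi_{T+1}-\xi^\circ\|^2+\frac{12SG^2}{\rho^2}+520S\sum_{t\le T}E_t. \tag{22}$$

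Since $S=(2-\alpha)\rho/150\le\rho/75$, we have

$$18S\alpha^2\le\frac{(2-\alpha)\rho}2,\qquad12S\le\frac\rho{2\alpha},\qquad\frac{520S}{\rho^2}\le\frac1{8S},\qquad\frac{520S}\rho\le7.$$

Add the two copies of (12), and use (21), (22) and these four inequalities. This gives

$$\sum_{t\le T}\big[f(x_t)+g(z_t)-F_\star-\langle\lambda,r_t\rangle\big]\le V(\xi_1)+\frac{G^2}{2\alpha\rho}+\sum_{t\le T}\Big(\frac2\eta+7+4k(2t)\Big)\delta_t.$$

We have $V(\xi_1)\le(\rho\|\xi_1-\xi_\star\|^2+G^2/\rho)/\alpha$. Dividing by $T$ and applying Jensen's inequality proves (13). ∎

### A.5. Proof of Theorem 6

**A single run.** Suppose that $\|x'-x_\star\|\le R'$ and $\|\lambda'-\lambda_\star\|\le G'$. Let $\varepsilon'$ satisfy $M'=G'R'/\varepsilon'\ge1$ and $r=\varepsilon'/\delta\ge2500$. Put $K=\lfloor r/16\rfloor$, and run Algorithm 1 with

$$\alpha=1,\quad\rho=G'/R',\quad\xi_1=x'-\lambda'/\rho,\quad T=\lceil12M'\rceil,\quad\nu=\big\lceil(4/5)^{K-1}\log_2(2T)\big\rceil.$$

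Then $\|\xi_1-\xi_\star\|\le2R'$. By (11), $n_{K+1}\ge2T$, so $k(2T)\le K$. Theorem 4 gives

$$\mathrm{Gap}(\bar x_T,\bar z_T)+G'\|\bar x_T-\bar z_T\|\le\frac{6G'R'}T+(607+4K)\delta\le\varepsilon'. \tag{23}$$

For $r\ge2500$ we have $3(4/5)^{K-1}\le2^{-r/60}$. The number of calls is therefore at most

$$208\,T\,(2T)^{2^{-r/60}}=O\big((M')^{1+2^{-r/60}}\big). \tag{24}$$

Every run below has $\varepsilon'\ge\varepsilon/12$. Thus $r\ge2500$ and $2^{-r/60}\le\gamma$, where $\gamma=2^{-\varepsilon/(720\delta)}$.

**Case (a).** Here $\|\lambda_\star\|\le G$. Use one run with $(x',\lambda',R',G',\varepsilon')=(x_0,0,R,G,\varepsilon/2)$. Then

$$F(\bar z_T)-F_\star\le\mathrm{Gap}(\bar x_T,\bar z_T)+2G\|\bar x_T-\bar z_T\|\le\varepsilon.$$

**Case (b).** For $s\ge0$, let $G_s=2^{-s}LR$ and $\varepsilon_s=G_s^2/(128L)$. Stage $s$ starts from a vector $\lambda_s$ with $\|\lambda_s-\lambda_\star\|\le G_s$. It performs one run with data $(x_0,\lambda_s,R,G_s,\varepsilon_s)$. Denote the output by $(\bar x,\bar z)$.

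By (7) and (23), $\|\nabla f(\bar x)-\lambda_\star\|\le\sqrt{2L\varepsilon_s}=G_s/8$ and $\|\bar x-\bar z\|\le\varepsilon_s/G_s$. Smoothness then gives

$$F(\bar z)-F_\star\le\mathrm{Gap}(\bar x,\bar z)+\langle\nabla f(\bar x)-\lambda_\star,\bar z-\bar x\rangle+\frac L2\|\bar z-\bar x\|^2\le3\varepsilon_s.$$

To obtain the next multiplier, make one call $y\in\mathrm{Prox}^\delta_{f,8L}(\bar x+\lambda_s/(8L))$ and set $\lambda_{s+1}=\lambda_s-8L(y-\bar x)$. The exact solution $\hat y$ of this subproblem satisfies $\nabla f(\hat y)=\lambda_s-8L(\hat y-\bar x)$. By strong convexity,

$$8L\|\hat y-\bar x\|\le\|\nabla f(\bar x)-\lambda_s\|\le9G_s/8.$$

Lemma 1 and $\delta\le\varepsilon_s/2500$ now give

$$\|\lambda_{s+1}-\lambda_\star\|\le4\sqrt{L\delta}+\frac{9G_s}{64}+\frac{G_s}8\le G_{s+1}.$$

Stop after the first stage with $3\varepsilon_s\le\varepsilon$. Since $\varepsilon\le LR^2/144$, this is not stage $0$. Hence all stages have $\varepsilon_s\ge\varepsilon/12$ and $2^s\le\sqrt{LR^2/\varepsilon}$. Stage $s$ has $M'=128\cdot2^s$, so the bounds (24) sum to $O(M^{1+\gamma})$.

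**Case (c).** Proceed as in (b). By (7), the point $\bar x$ from stage $s-1$ lies within

$$R_s=\sqrt{2\varepsilon_{s-1}/m}=\frac{G_s}{4\sqrt{Lm}}$$

of $x_\star$. Whenever $s\ge1$ and $R_s<R$, start stage $s$ from that point, with $R'=R_s$. Then $M'=\min\{128\cdot2^s,\ 32M\}$. The stages with $2^s\le M/4$ cost $O(M^{1+\gamma})$ calls in total. There are at most $3+\frac12\log_2(mR^2/\varepsilon)$ other stages, and each costs $O(M^{1+\gamma})$ calls. ∎

### A.6. Proof of Lemma 7

Both functions vanish at $s_j=q_j=a$, $y_j=0$. The terms of $f^\circ$ act on the disjoint groups $\{s_1\}$, $\{q_j,s_{j+1}\}$ and the single decoy coordinates. Their squared Lipschitz constants sum to at most $\phi^2(1+2(P-1)+P)\le3P\phi^2$. This proves part 1.

Replace each positive part and each absolute value in (14) and (15) by its argument, and drop the indicators. The sum telescopes and gives $f^\circ+g^\circ\ge\phi(a-q_P)$. This proves part 2.

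For part 3, each group of $f^\circ$ consists of at most two consecutive coordinates, and every term except the first is minimized at zero. This proves the claim for $f^\circ$.

The function $g^\circ$ separates over the groups $(s_j,y_j,q_j)$, and each of its terms is minimized at zero. So the exact solution $\hat x=\mathrm{prox}_{g^\circ,\sigma}(v)$ vanishes on all groups that lie entirely beyond position $l$. If $Q=0$, or if no group contains both positions $l$ and $l+1$, we can return $\hat x$.

Otherwise, let $j$ be the group that contains both positions, and let $\mathcal U$ be its coordinates beyond position $l$. These do not include $s_j$, and $v$ vanishes on them. Let $\mu\in[0,a]$ be their contribution to $\mu_j$ at $\hat x$. The coefficients in $\mu_j$ have squared norm $2$, so $\|\hat x_{\mathcal U}\|^2\ge\mu^2/2$. Each of the following modifications of $\hat x$ is feasible and has the required support.

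- Move the whole contribution $\mu$ to coordinate $l+1$, and set the rest of $\mathcal U$ to zero. That coordinate is then at most $a\sqrt Q$, and $g^\circ$ is unchanged. The subproblem objective increases by at most $\sigma Qa^2/2\le H\sigma Q/\beta$.
- Set all coordinates in $\mathcal U$ to zero. The objective increases by at most
$$\phi\mu-\sigma\mu^2/4\le\min\{\phi a,\ \phi^2/\sigma\}=H\min\{1,\ \beta/\sigma\}.$$

We return the better of the two. ∎

### A.7. Proof of Theorem 8

Let $\gamma=2^{-10\varepsilon/\delta}$ and $x_0=\lambda_0=0$. We first prove the following claim.

*Claim.* Let $M_1=GR/(6\varepsilon)\ge1$, and consider a deterministic method that makes $N\le\frac14M_1^{1+\gamma}$ calls. There are nonnegative closed convex functions $f,g$, with $f$ being $G$-Lipschitz, that vanish at a common point $x_\star$ of norm $R$ and have the following property. For exact answers to the $f$-calls and suitable $\delta$-suboptimal answers to the $g$-calls, the output satisfies $F(z)\ge2\varepsilon$.

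**Step 1: the instance.** Put $K=\lceil10\varepsilon/\delta\rceil$ and $Q=\lfloor M_1^{2^{1-K}}\rfloor$. Note that $\gamma\le2^{1-K}$.

Suppose first that $Q\ge2$. Let $Q_i=Q^{2^{i-1}}$, so that $Q_K\le M_1$. Let $N'$ be the largest multiple of $Q_K$ that does not exceed $M_1Q$. Then

$$N'\ge\frac{M_1Q}2\ge\frac14M_1^{1+2^{1-K}}\ge N.$$

Take the direct sum of $K$ chains, where chain $i$ has $Q_i$ decoys per group and

$$P_i=N'/Q_i,\qquad a_i^2=\frac{R^2}{2KP_i},\qquad H=\frac{2\varepsilon}K\le\frac\delta5.$$

Every chain has $P_i(Q_i+2)>N$ coordinates, and the common zero has norm $R$. Since $P_{i+1}\le P_i/2$ and $P_1\le M_1$, the squared Lipschitz constant of $f$ is at most

$$\sum_i\frac{3P_iH^2}{a_i^2}=\frac{6KH^2}{R^2}\sum_iP_i^2\le\frac{32\varepsilon^2M_1^2}{KR^2}\le G^2.$$

The numbers $\beta_i=H/a_i^2$ are proportional to $1/Q_i$, and $Q_{i+1}=Q_i^2$. Hence $\beta_{i+1}=\beta_i/Q_i\le\beta_i/2$, where this relation also defines $\beta_{K+1}$. For any penalty $\sigma$, the answers of Lemma 7 have total suboptimality at most

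$$H\sum_{i=1}^K\min\Big\{1,\ \frac\sigma{\beta_{i+1}},\ \frac{\beta_i}\sigma\Big\}\le5H\le\delta. \tag{25}$$

Indeed, the indices with $\beta_i\le\sigma$ contribute at most $2$ to the sum, and so do those with $\beta_{i+1}\ge\sigma$. At most one index remains.

If $Q=1$, then $N<M_1/2$. In this case take a single chain without decoys, with $P=\lfloor M_1\rfloor$, $a^2=R^2/(2P)$ and $H=2\varepsilon$. It has $2P>N$ coordinates, and its squared Lipschitz constant is at most $24\varepsilon^2P^2/R^2\le G^2$. Lemma 7 supplies exact answers for it.

Call the position of a coordinate within its own chain its *depth*. In both cases the instance has two properties.

- A center supported on depths at most $l$ has an admissible answer supported on depths at most $l+1$.
- Every point supported on depths at most $N$ has objective value at least $2\varepsilon$.

**Step 2: arbitrary deterministic methods.** Let $n$ be the dimension of this instance, and let $p=n+N+1$. We use $f(U^\top\cdot)$ and $g(U^\top\cdot)$, where $U\in\mathbb R^{p\times n}$ has orthonormal columns. If $y$ answers the original subproblem with center $U^\top v$, then $v+U(y-U^\top v)$ answers the new subproblem with center $v$, with the same suboptimality.

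We choose $U$ while the method runs. When the center $v_t$ of call $t$ is announced, choose the columns of depth $t$ orthogonal to the earlier columns and to $v_1,\dots,v_t$. When the output $z$ is announced, choose all remaining columns orthogonal to the earlier columns, to all centers and to $z$. The dimension $p$ is large enough for these choices.

The vector $U^\top v_t$ is then supported on depths at most $t-1$. Its answer uses only columns that have already been chosen, so all answers are consistent with the final $U$. Moreover, $U^\top z$ is supported on depths at most $N$. This proves the claim, and with it case (a).

**Step 3: case (b).** Take $G=\sqrt{L\varepsilon}$, so that $GR/\varepsilon=M$. Replace $f$ by its Moreau envelope

$$f_L(x)=\min_y\Big\{f(y)+\frac L2\|x-y\|^2\Big\}.$$

This function is convex, $L$-smooth and nonnegative. It vanishes at $x_\star$, so $\lambda_\star=0$, and it satisfies $f_L\ge f-G^2/(2L)=f-\varepsilon/2$. Moreover,

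$$\nabla f_L(v)=L\big(v-\mathrm{prox}_{f,L}(v)\big),\qquad\mathrm{prox}_{f_L,\sigma}(v)=v+\frac L{L+\sigma}\Big(\mathrm{prox}_{f,\frac{L\sigma}{L+\sigma}}(v)-v\Big).$$

Each exact call to $f_L$ can thus be simulated by one exact call to $f$. Applied to the simulating method, the claim gives $f_L(z)+g(z)\ge3\varepsilon/2$, whereas the optimal value is zero.

**Step 4: case (c).** Apply Step 3 with smoothness constant $L-m$ and radius $R'=\sqrt{\varepsilon/(2m)}\le R$. Use $\tilde f=f_{L-m}+\frac m2\|\cdot\|^2$, which is $L$-smooth and $m$-strongly convex. Each exact call to $\tilde f$ reduces to one exact call to $f_{L-m}$.

The minimizer $\tilde x$ of $\tilde f+g$ is $\mathrm{prox}_{f_{L-m}+g,\,m}(0)$. By firm nonexpansiveness, $\|\tilde x\|^2+\|\tilde x-x_\star\|^2\le R'^2$. It follows that $\|\tilde x\|\le R$ and $\|\nabla\tilde f(\tilde x)\|\le(L-m)R'+mR'\le LR$. So the instance belongs to class (c).

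Its optimal value is at most $mR'^2/2=\varepsilon/4$, while the output has value at least $3\varepsilon/2$. Finally, the parameter of the claim is

$$M_1=\frac16\sqrt{\frac{(L-m)R'^2}{\varepsilon}}=\frac16\sqrt{\frac{M^2-1}2}\ge\frac M{12},$$

which gives the stated bound. ∎
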